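\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Generalized Jacobi sums and nearly optimal codebooks\\ based on intersections of hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heng determined the absolute values of generalized Jacobi sums by factoring them into Gauss sums, and obtained two classes of nearly optimal codebooks as a result. In this paper, the absolute values are derived from the number of points common to two affine hyperplanes. The proof is a single double count, with no additive characters and no Gauss sums. The maximum cross-correlation amplitudes of both classes then follow from a common estimate. We also identify the cases, all with $q\le 3$, that must be excluded from the statement for the second class.
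\end{abstract}

\end{frontmatter}

\section{Introduction}

A family $\mathcal{C}=(\mathbf{c}_0,\ldots,\mathbf{c}_{N-1})$ of unit row vectors in $\mathbb{C}^K$ is called an $(N,K)$ codebook. Its quality is measured by the maximum cross-correlation amplitude
$$I_{\max}(\mathcal{C})=\max_{i\neq j}|\mathbf{c}_i\mathbf{c}_j^{H}|,$$
where $H$ stands for conjugate transposition. Applications such as CDMA and compressed sensing require this number to be small. Two classical results limit how small it can be.

\begin{lem}[Welch bound \cite{W}]
If $N>K$, then
$$I_{\max}(\mathcal{C})\ge I_W:=\sqrt{\frac{N-K}{(N-1)K}}.$$
\end{lem}

\begin{lem}[Levenshtein bound \cite{L}]
If $N>K^2$, then
$$I_{\max}(\mathcal{C})\ge I_L:=\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}.$$
\end{lem}

An infinite class of codebooks is \emph{nearly optimal} with respect to one of these bounds if the ratio of $I_{\max}$ to that bound tends to $1$. The earlier work closest to this paper is the following.
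\begin{enumerate}
\item[$\diamondsuit$] In \cite{HDY}, Heng, Ding and Yue built nearly optimal codebooks from classical Jacobi sums. The standard evaluation of these sums goes through Gauss sums \cite[Chapter 5]{LN}, although for two characters one can also expand the squared modulus directly.
\item[$\diamondsuit$] In \cite{H}, Heng extended the sums and the codebooks to a product $\F_{q^{m_1}}\times\cdots\times\F_{q^{m_k}}$. That proof expands a trace condition in additive characters, factors the result into $k+1$ Gauss sums, and quotes their absolute values. Luo and Cao \cite{LC} obtained the parameters with $m_1=\cdots=m_k$ from hyper Eisenstein sums.
\item[$\diamondsuit$] In \cite{XMWF}, Jacobi sums over Galois rings were evaluated by means of Gauss sums. In \cite{R}, sums over affine subspaces of any dimension were estimated by $\ell$-adic methods.
\item[$\diamondsuit$] For $k=1$ a counting proof is classical. The elements of trace $1$ form a relative difference set \cite{B,EB}, and this determines the absolute values of their character sums by the method of \cite{T}. See \cite[Sections II-B and III-B]{FM} for an exposition and \cite{ZT} for the resulting codebooks.
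\end{enumerate}

Our aim is a simpler proof of the main results of \cite{H}, namely its Theorems 3.1 and 3.4 on character sums and its Theorems 4.1 and 4.4 on codebooks. We show that the count for $k=1$ works for every $k$. The apparent obstacle is that a product of fields has zero divisors, and the units on a hyperplane in general no longer form a relative difference set. The remedy is to leave the zero divisors in the count. By Equation (\ref{eq-key}) below they contribute nothing to the character sum, and with them included the count is the solution of two linear equations.

\section{Mathematical Foundations}

Throughout, $q$ is a prime power, $k,m_1,\ldots,m_k$ are positive integers, and $a\in\F_q^*$. Put
$$n=m_1+\cdots+m_k,\qquad F_i=\F_{q^{m_i}},\qquad A=F_1\times\cdots\times F_k.$$
With coordinatewise operations, $A$ is an $n$-dimensional $\F_q$-algebra whose unit group is $A^*=F_1^*\times\cdots\times F_k^*$. We identify $c\in\F_q$ with $(c,\ldots,c)\in A$.

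\subsection{Multiplicative characters}

A character of $A^*$ is a tuple $\lambda=(\lambda_1,\ldots,\lambda_k)$ of characters of the cyclic groups $F_i^*$, evaluated as $\lambda(x)=\lambda_1(x_1)\cdots\lambda_k(x_k)$. As in \cite{H}, this formula is extended to $A$ by letting $\lambda_i(0)$ be $1$ if $\lambda_i$ is trivial and $0$ otherwise. We call $\lambda$ \emph{regular} if every $\lambda_i$ is nontrivial. A regular character vanishes outside $A^*$.

The only character sum whose value we assume is that of a nontrivial character over its whole group, which is $0$.

\subsection{The trace hyperplane}

The trace $\Tr_i:F_i\to\F_q$ is a nonzero $\F_q$-linear map, so it takes all values equally often. Define
$$T(x)=\sum_{i=1}^k\Tr_i(x_i),\qquad \widehat{S}=\{x\in A:T(x)=a\},\qquad \widetilde{S}=\widehat{S}\cap A^*.$$
Thus $\widehat{S}$ is an affine hyperplane with $q^{n-1}$ points. The first lemma is the usual device for Jacobi sums containing a trivial character \cite[Chapter 5]{LN}. The second is the count that underlies \cite{B,EB}.

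\begin{lem}\label{lem-free}
If one of the functions $f_i:F_i\to\mathbb{C}$, $1\le i\le k$, is identically $1$, then
$$\sum_{x\in\widehat{S}}\ \prod_{i=1}^k f_i(x_i)=\frac1q\prod_{i=1}^k\ \sum_{x_i\in F_i}f_i(x_i).$$
\end{lem}

\begin{proof}
Suppose $f_j=1$, so that the summand does not depend on $x_j$. Once the other coordinates are fixed, exactly $|F_j|/q$ values of $x_j$ give $T(x)=a$.
\end{proof}

\begin{lem}\label{lem-count}
For $u\in A^*$, the number $R(u)$ of $y\in A$ with $T(y)=T(uy)=a$ is
$$R(u)=\begin{cases}q^{n-1},&\text{if }u=1,\\ 0,&\text{if }u\in\F_q^*\setminus\{1\},\\ q^{n-2},&\text{if }u\notin\F_q^*.\end{cases}$$
\end{lem}

\begin{proof}
For $u\in\F_q^*$ we have $T(uy)=uT(y)$, which gives the first two cases because $a\ne0$. Let $u\notin\F_q^*$ and $c\in\F_q$. Then $u_i\ne c$ for some $i$, and varying $y_i$ alone shows that $T(uy)-cT(y)=T((u-c)y)$ is not identically zero. Hence the linear forms $T(y)$ and $T(uy)$ are independent, and the system has $q^{n-2}$ solutions.
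\end{proof}

\section{Absolute values of generalized Jacobi sums and related sums}

The generalized Jacobi sum of \cite{H} and its companion over the units are
$$\widehat{J}_a(\lambda)=\sum_{x\in\widehat{S}}\lambda(x),\qquad \widetilde{J}_a(\lambda)=\sum_{x\in\widetilde{S}}\lambda(x).$$
They coincide when $\lambda$ is regular.

\begin{thm}\label{th-hat}
Let $\lambda=(\lambda_1,\ldots,\lambda_k)$ be a character of $A^*$.
\begin{enumerate}
\item[(1)] If $\lambda$ is trivial, then $\widehat{J}_a(\lambda)=q^{n-1}$.
\item[(2)] If $\lambda$ is neither trivial nor regular, then $\widehat{J}_a(\lambda)=0$.
\item[(3)] If $\lambda$ is regular and trivial on $\F_q^*$, then $|\widehat{J}_a(\lambda)|=q^{(n-2)/2}$.
\item[(4)] If $\lambda$ is regular and nontrivial on $\F_q^*$, then $|\widehat{J}_a(\lambda)|=q^{(n-1)/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (1) and (2) are Lemma \ref{lem-free} with $f_i=\lambda_i$.

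Let $\lambda$ be regular and write $J=\widehat{J}_a(\lambda)=\widetilde{J}_a(\lambda)$. For every $y\in A$,
\begin{equation}\label{eq-key}
\overline{\lambda(y)}\,J=\sum_{u\in A^*,\ T(uy)=a}\lambda(u).
\end{equation}
If $y$ is a unit, this is the substitution $x=uy$. If some $y_i=0$, both sides vanish: $\lambda(y)=0$ on the left, and on the right $u_i$ is unconstrained and yields the factor $\sum_{u_i\in F_i^*}\lambda_i(u_i)=0$.

Sum (\ref{eq-key}) over $y\in\widehat{S}$. By Lemma \ref{lem-count} and $\sum_{u\in A^*}\lambda(u)=0$,
$$|J|^2=\sum_{u\in A^*}R(u)\lambda(u)=q^{n-1}+q^{n-2}\sum_{u\in A^*\setminus\F_q^*}\lambda(u)=q^{n-1}-q^{n-2}\sum_{u\in\F_q^*}\lambda(u).$$
The last sum is $q-1$ in case (3) and $0$ in case (4).
\end{proof}

\begin{rem}
In \cite{H} the characters are written as $\lambda_i=\phi_i^{t_i}$, and the proof takes the generators $\phi_i$ to restrict to one and the same generator of the character group of $\F_q^*$. With that normalization, $\lambda$ is trivial on $\F_q^*$ exactly when $t_1+\cdots+t_k\equiv0\pmod{q-1}$. So Theorem \ref{th-hat} is \cite[Theorem 3.1]{H}, stated without a choice of generators.
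\end{rem}

The next result gives \cite[Theorem 3.4]{H}. It covers every $\lambda$, since the fields may be reordered. A sum with $j<k$ arguments is understood to be formed over $F_1\times\cdots\times F_j$.

\begin{thm}\label{th-tilde}
Let $0\le h\le k$, and suppose that $\lambda_i$ is nontrivial exactly for $i\le h$.
\begin{enumerate}
\item[(1)] If $h=0$, then
$$\widetilde{J}_a(\lambda)=|\widetilde{S}|=\frac1q\Big(\prod_{i=1}^k(q^{m_i}-1)+(-1)^{k+1}\Big).$$
\item[(2)] If $h\ge1$, then $\widetilde{J}_a(\lambda)=(-1)^{k-h}\widehat{J}_a(\lambda_1,\ldots,\lambda_h)$, and
$$|\widetilde{J}_a(\lambda)|=\begin{cases}q^{(m_1+\cdots+m_h-2)/2},&\text{if $\lambda$ is trivial on }\F_q^*,\\ q^{(m_1+\cdots+m_h-1)/2},&\text{otherwise.}\end{cases}$$
\end{enumerate}
\end{thm}

\begin{proof}
Put $J_j=\widetilde{J}_a(\lambda_1,\ldots,\lambda_j)$ and $P_j=\prod_{i\le j}\sum_{x_i\in F_i^*}\lambda_i(x_i)$, with $J_0=0$ and $P_0=1$. Let $j>h$. Allowing $x_j=0$ in the sum $J_j$ adds $J_{j-1}$; for $j=1$ this holds because $a\neq0$. Lemma \ref{lem-free} evaluates the enlarged sum, with $f_j=1$ and, for $i<j$, with $f_i=\lambda_i$ on $F_i^*$ and $f_i(0)=0$. It gives
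$$J_j+J_{j-1}=\frac{q^{m_j}P_{j-1}}{q}=\frac{P_j+P_{j-1}}{q}.$$
Therefore $J_k-P_k/q=(-1)^{k-h}(J_h-P_h/q)$. For $h=0$ this is (1). For $h\ge1$ we have $P_h=P_k=0$, and Theorem \ref{th-hat} applied to the regular character $(\lambda_1,\ldots,\lambda_h)$ gives (2).
\end{proof}

\section{The two classes of nearly optimal codebooks}

We recall the construction of \cite{H}. Let $S$ be $\widehat{S}$ or $\widetilde{S}$, and let $K=|S|$. To each character $\lambda$ of $A^*$ attach the vectors
$$\mathbf{v}_\lambda=(\lambda(x))_{x\in S},\qquad \mathbf{c}_\lambda=\mathbf{v}_\lambda/\|\mathbf{v}_\lambda\|.$$
The codebook $\mathcal{C}(S)$ consists of the $\mathbf{c}_\lambda$ and the $K$ standard basis vectors. As in \cite{H}, one codeword is counted for each $\lambda$, so
$$N=\prod_{i=1}^k(q^{m_i}-1)+K.$$
The codewords are pairwise distinct whenever $I_{\max}<1$.

Write $M=|\widetilde{S}|$. By Theorem \ref{th-tilde}(1), $M=0$ only when $q=2$, all $m_i=1$ and $k$ is even. We leave out this case, in which the following quantity is undefined:
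$$B=\frac{q^{(n-1)/2}}{M}=\frac{q^{(m_1+\cdots+m_k+1)/2}}{\prod_{i=1}^k(q^{m_i}-1)+(-1)^{k+1}}.$$

\begin{lem}\label{lem-upper}
For both choices of $S$, we have $I_{\max}(\mathcal{C}(S))\le B$.
\end{lem}

\begin{proof}
The entries of $\mathbf{v}_\lambda$ have modulus at most $1$, with equality on $\widetilde{S}$, so $\|\mathbf{v}_\lambda\|^2\ge M$. Any correlation involving a basis vector is thus at most $M^{-1/2}$, and $M^{-1/2}\le B$ because $M\le q^{n-1}$.

Let $\lambda\ne\mu$, and put $f_i(z)=\lambda_i(z)\overline{\mu_i(z)}$ for $z\in F_i$. Then $\mathbf{v}_\lambda\mathbf{v}_\mu^H=\sum_{x\in S}\prod_if_i(x_i)$. Each $f_i$ is identically $1$ or vanishes at $0$, and $f_i$ sums to $0$ if $\lambda_i\ne\mu_i$. If $S=\widehat{S}$ and some $f_j$ is identically $1$, the inner product is $0$ by Lemma \ref{lem-free}. In all other cases only the points of $\widetilde{S}$ contribute, so
\begin{equation}\label{eq-inner}
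\mathbf{v}_\lambda\mathbf{v}_\mu^H=\widetilde{J}_a(\lambda\mu^{-1}).
\end{equation}
This has modulus at most $q^{(n-1)/2}$ by Theorem \ref{th-tilde}(2), and hence $|\mathbf{c}_\lambda\mathbf{c}_\mu^H|\le B$.
\end{proof}

To attain the bound, we need a character of the kind in Theorem \ref{th-hat}(4).

\begin{lem}\label{lem-exist}
If $q\ge3$ and $q^{m_j}\ge4$ for some $j$, then some regular character $\nu$ is nontrivial on $\F_q^*$.
\end{lem}

\begin{proof}
Fix nontrivial $\nu_i$ for $i\ne j$, and let $\phi$ be an injective character of the cyclic group $F_j^*$. The choices $\nu_j=\phi$ and $\nu_j=\phi^2$ both make $\nu$ regular. Since $\phi$ is nontrivial on $\F_q^*$, they cannot both make $\nu$ trivial there.
\end{proof}

\subsection{The case $S=\widehat{S}$}

The following is \cite[Theorem 4.1]{H}.

\begin{thm}\label{th-code1}
For $q\ge4$, the codebook $\mathcal{C}(\widehat{S})$ has $K=q^{n-1}$, $N=\prod_{i}(q^{m_i}-1)+q^{n-1}$ and $I_{\max}=B$.
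\end{thm}

\begin{proof}
Take $\nu$ from Lemma \ref{lem-exist}. Each $F_i^*$ has at least three characters, so we can pick $\mu_i\notin\{1,\nu_i^{-1}\}$. Then $\mu$ and $\lambda=\nu\mu$ are regular, so $\|\mathbf{v}_\lambda\|^2=\|\mathbf{v}_\mu\|^2=M$. By (\ref{eq-inner}) and Theorem \ref{th-hat}(4), $|\mathbf{c}_\lambda\mathbf{c}_\mu^H|=B$. Thus the bound of Lemma \ref{lem-upper} is attained.
\end{proof}

\begin{rem}
The proof in \cite{H} identifies $\mathbf{v}_\lambda\mathbf{v}_\mu^H$ with $\widehat{J}_a(\lambda\mu^{-1})$. This can fail when $\lambda$ and $\mu$ share a nontrivial component. For instance, let $A=\F_q\times\F_q$, $\lambda=(\phi,\phi^2)$ and $\mu=(\phi,\phi)$ with $\phi$ of order $q-1\ge3$. The inner product is $-\phi(a)$, whereas $\widehat{J}_a(1,\phi)=0$. Equation (\ref{eq-inner}) covers such pairs, and the stated value of $I_{\max}$ is unaffected.
\end{rem}

\subsection{The case $S=\widetilde{S}$}

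The equality $I_{\max}=B$ is stated in \cite[Theorem 4.4]{H} with no condition on $q$. Some condition is needed, since $A=\F_3\times\F_3$ gives $B=\sqrt3>1$. We prove the equality in every case in which it is true.

\begin{thm}\label{th-code2}
The codebook $\mathcal{C}(\widetilde{S})$ has $K=M$ and $N=\prod_i(q^{m_i}-1)+M$. It satisfies $I_{\max}=B$, except in the following cases, where $I_{\max}<B$:
\begin{enumerate}
\item[(1)] $q=2$ and $k\ge2$;
\item[(2)] $q=3$, $m_1=\cdots=m_k=1$ and $k$ is even.
\end{enumerate}
\end{thm}

\begin{proof}
Every $\mathbf{v}_\lambda$ now has squared norm $M$. Hence $I_{\max}$ is the largest of the numbers $M^{-1/2}$ and $|\widetilde{J}_a(\nu)|/M$ with $\nu$ nontrivial, none of which exceeds $B$.

The first number equals $B$ exactly when $\widetilde{S}=\widehat{S}$, that is, when $k=1$. By Theorem \ref{th-tilde}(2), $|\widetilde{J}_a(\nu)|/M=B$ exactly when $\nu$ is regular and nontrivial on $\F_q^*$. No such $\nu$ exists for $q=2$. For $q\ge3$, Lemma \ref{lem-exist} supplies one unless $q=3$ and all $m_i=1$. In that case the only regular character has $\nu(-1)=(-1)^k$, so it is nontrivial on $\F_3^*$ exactly when $k$ is odd.
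\end{proof}

\begin{cor}
Fix $k,m_1,\ldots,m_k$ and let $q\to\infty$. Both classes are nearly optimal with respect to the Welch bound. They are also nearly optimal with respect to the Levenshtein bound if $k=1$ and $m_1=2$, and so is $\mathcal{C}(\widetilde{S})$ if $k=2$ and $m_1=m_2=1$.
\end{cor}

\begin{proof}
We have $N\sim q^n$ and $K\sim M\sim q^{n-1}$, so $B\sim K^{-1/2}\sim I_W$. In the listed special cases, $(N,K)$ is $(q^2+q-1,q)$ or $(q^2-q-1,q-2)$. There $N>K^2$ and $N\sim K^2$, which gives $I_L\sim K^{-1/2}$.
\end{proof}

\section{Conclusions and remarks}

The main results of \cite{H} have been derived from linear algebra and the orthogonality of multiplicative characters. The simplifications are as follows.
\begin{enumerate}
\item[$\bullet$] Summing (\ref{eq-key}) over a hyperplane replaces the expansion in additive characters, the factorization into Gauss sums, and the theorem on the modulus of a Gauss sum.
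\item[$\bullet$] One two-term recurrence gives both $|\widetilde{S}|$ and the sums $\widetilde{J}_a(\lambda)$ with trivial components. No count for $a=0$ is needed.
\item[$\bullet$] One upper bound serves both classes of codebooks, and for $q\ge4$ it is attained without distinguishing the parity of $k$.
\end{enumerate}

Equation (\ref{eq-key}) is modelled on the familiar identity $\sum_u\psi(u)\chi(uy)=\overline{\psi(y)}\,G(\psi,\chi)$ for a nontrivial multiplicative character $\psi$, which likewise remains valid at $y=0$. The indicator function of $T(x)=a$ takes the place of the additive character $\chi$. In this way the whole proof of Theorem \ref{th-hat} costs about as much as the proof of $|G(\psi,\chi)|=\sqrt q$, which is only one ingredient of the earlier route. That route does give something more, namely an expression for the complex number $\widehat{J}_a(\lambda)$ in terms of Gauss sums, but none of the theorems above requires it.

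\end{document}
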